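\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\def\bbR{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\eps{\varepsilon}

\title{On the Unbiasedness of the Crossmatch Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The crossmatch test of \citet{rosenbaum} is exact and consistent. We ask whether it is unbiased.
On a separable geodesic space, we prove that it is unbiased if and only if the space is a real tree.
On a tree, the statistic has a monotone likelihood ratio under every alternative, while in the Euclidean plane the power can be exponentially small in the sample size.
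We also settle the question for other matching costs and for greedy matching, and obtain a crossmatch test on $\bbR^d$ that is both unbiased and consistent.
\end{abstract}

\section{Introduction}

A test is unbiased if its power never falls below its level. In the two-sample problem with unrestricted alternatives, this modest requirement is often violated. The Kolmogorov--Smirnov test can be biased when the sample sizes differ \citep{gordon,bubeliny}, and so can the two-sided Wilcoxon test \citep{sugiura}. Unbiased and consistent tests do exist, in one and several dimensions, as shown by \citet{lehmann}. His univariate test splits the data in advance into quadruples $X_1,X_2,Y_1,Y_2$, and rests on the identity
\begin{equation}\label{lehmann}
\P(\text{both $X$'s are below, or both above, both $Y$'s})=\frac13+2\int(F-G)^2\,{\rm d}G,
\end{equation}
valid for continuous distribution functions $F$ and $G$. \citet{jureckova} construct multivariate rank tests that are unbiased against certain classes of alternatives. They point out that the finite-sample behavior of the usual distance-based tests, such as those of \citet{friedman} and \citet{rosenbaum}, is unknown.

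Rosenbaum's crossmatch test pairs up the pooled observations so as to minimize the total distance within pairs, and rejects when few pairs contain one observation from each sample. Its main attraction is a finite-sample property: the null distribution is explicit, and is the same in every metric space. The theory of its power, however, is asymptotic. \citet{acp} establish consistency in $\bbR^d$. They also treat greedy matching, and matchings that minimize a sum of costs $\lambda(\|x-y\|)$, and find in all cases the limit of \citet{henze}. \citet{bhattacharya} studies Pitman efficiency, and \citet{mukherjee} treat several samples and prove a conditional central limit theorem under the alternative. These results leave open whether, at a given sample size, a difference between the distributions makes crossmatches rarer at all.

We show that the answer depends on the geometry, and not on the level or on the sample sizes (whose sum we take to be even). For any tree metric, which includes the real line and all ultrametrics, the test is strictly unbiased against all alternatives (Section~\ref{sec:tree}). The case of two observations per sample on the line is \eqref{lehmann}, the closest earlier result that we know of. In every geodesic space that is not a tree, the test is biased at all levels. In $\bbR^d$, a continuous cost $\lambda$ gives an unbiased test exactly when $d=1$ and $\lambda$ is superadditive, and greedy matching never does (Section~\ref{sec:bias}). The bias can be severe: when $d\ge2$, the power of the original test can be exponentially small at a fixed total variation distance from the null (Section~\ref{sec:power}).

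There is a simple remedy. \citet{acp} use a hierarchical matching as a device for bounding the cost of the optimal one. A version of this device is itself an optimal matching for a tree metric, and it gives an exact, strictly unbiased and consistent test in any dimension (Section~\ref{sec:dyadic}).

\section{Setting}

Let $F$ and $G$ be Borel distributions on a separable metric space $(\Omega,\rho)$. The observations $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ are independent, and are listed in this order as $Z_1,\dots,Z_t$. The null hypothesis is $F=G$. Throughout,
\[
m\ge2,\qquad n\ge2,\qquad t=m+n\text{ is even}.
\]
A matching is a partition of $\{1,\dots,t\}$ into pairs. A matching rule produces a matching $M$ from the data, possibly at random, in such a way that permuting the $Z_i$ permutes $M$ accordingly (in law). The main example is the optimal matching for a cost $c$, which is drawn uniformly among the minimizers of
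\[
\sum_{\{i,j\}\in M}c(Z_i,Z_j).
\]
Unless we say otherwise, this is the rule in use, with $c=\rho$.

Let $A$ be the number of pairs of $M$ made of an $X$ and a $Y$. (The statistic of \citet{acp} is $2A$.) It takes values in $\cK=\{k_0,k_0+2,\dots,m\wedge n\}$, where $k_0\in\{0,1\}$ has the parity of $m$. This set has at least two elements. Under the null, which we indicate by a subscript $0$, the matching $M$ is uniformly distributed.

The crossmatch test $\phi_\alpha(A)$ of level $\alpha\in(0,1)$ rejects for small $A$, randomizing at the critical value if this is needed to have $\E_0\phi_\alpha(A)=\alpha$. Let $\beta_\alpha(F,G)$ be its power. We call the test {\em strictly unbiased} if $\beta_\alpha(F,G)>\alpha$ for all $\alpha$ and all $F\ne G$. We call it {\em biased at all levels} if there is a single pair $F,G$ with $\beta_\alpha(F,G)<\alpha$ for all $\alpha$.

If $\phi$ and $\ell$ are non-increasing and non-constant on $\cK$, and $A'$ is an independent copy of $A$, then
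\begin{equation}\label{cov}
\Cov_0(\phi(A),\ell(A))=\tfrac12\E_0\big[(\phi(A)-\phi(A'))(\ell(A)-\ell(A'))\big]>0.
\end{equation}

\begin{rem}
When $t$ is odd, one should discard an observation chosen independently of the data. Letting the optimization choose it creates a bias even on the line. For example, take $m=1$, $n=2$, $X_1=0$, and $G$ uniform on $[-1,1]$. Then $\P(A=0)=1/4$, while $\P_0(A=0)=1/3$.
\end{rem}

\section{Unbiasedness for tree metrics}\label{sec:tree}

We call $\rho$ a {\em tree metric} if, among the three matchings of any four points, the two longest have the same length. A {\em real tree} is a geodesic space in which any two points $x,y$ are joined by a unique arc, denoted $[x,y]$. The metric of a real tree is a tree metric, and so is any ultrametric.

By exchangeability within each sample, all matchings with $k$ crossmatches have the same probability of being equal to $M$. Call this probability $\pi_k$.

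\begin{thm}\label{thm:tree}
If $\rho$ is a tree metric, then for any $F$ and $G$,
\[
\pi_{k_0}\ge\pi_{k_0+2}\ge\dots\ge\pi_{m\wedge n},
\]
and the first inequality is strict when $F\neq G$.
\end{thm}

\begin{cor}\label{cor:tree}
If $\rho$ is a tree metric, the crossmatch test is strictly unbiased. It is also uniformly most powerful among the tests that depend on the data only through $M$.
\end{cor}

\begin{proof}
The likelihood ratio of $M$ with respect to its null law is $\ell(A)$, where $\ell(k)=(t-1)!!\,\pi_k$. Hence $\beta_\alpha(F,G)-\alpha=\Cov_0(\phi_\alpha(A),\ell(A))$, and \eqref{cov} applies. The second claim is the Neyman--Pearson lemma.
\end{proof}

To prove the theorem we use some standard facts, for which see \citet[Chapter~3]{evans} and \citet{janson}. A separable space with a tree metric embeds isometrically in a complete separable real tree $T$, so we may assume that $\Omega=T$. If $R\subset T$ is closed, then $T\setminus R$ has countably many components. These are open and convex, and $x,y$ lie in the same one if and only if $[x,y]\cap R=\emptyset$. The components of $T\setminus\{v\}$ are the {\em branches} at $v$. The complement of a branch is convex, and only countably many points have three or more branches.

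\subsection{Optimal matchings in a tree}

Fix $z_1,\dots,z_t\in T$, not necessarily distinct. Their convex hull is a finite tree, whose vertices we take to be the $z_i$ and the points where it forks. An edge is {\em odd} if it has an odd number of the $z_i$ on each side. The {\em slots} at a vertex $v$ are the odd edges incident to $v$ and the indices $i$ such that $z_i=v$. Their number is even. The following is folklore; compare the parity arguments of \citet{edmonds}.

\begin{prp}\label{prp:slots}
For a matching, the following are equivalent: (i) it is optimal; (ii) no two of its arcs $[z_i,z_j]$ share more than one point; (iii) any two of its pairs form an optimal matching of their four points. Moreover, the optimal matchings correspond bijectively to the ways of pairing the slots at every vertex.
\end{prp}

\begin{proof}
A pairing of the slots strings the odd edges together into arcs that begin and end at indices. This is a bijection onto the matchings whose arcs cover each odd edge once and no other edge. In an arbitrary matching, an edge is covered an odd number of times if and only if it is odd. The matchings just described are therefore the optimal ones, and also those that cover no edge twice. Thus (i) and (ii) are equivalent. Applying this to four points shows that (ii) and (iii) are equivalent.
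\end{proof}

For four points there are thus two cases. Either the optimal matching is unique and its two arcs are disjoint, or some vertex $v$ has four slots and all three matchings are optimal. In the second case we say that the points are {\em tied}, with center $v$. Each of them is then either equal to $v$ or alone in its branch at $v$.

We call $(F,G)$ {\em tie-free} if four independent points from $(F+G)/2$ are almost surely not tied. In that case $F$ and $G$ have no atoms and, almost surely,
\begin{equation}\label{disjoint}
\text{$M$ is the unique matching whose arcs are pairwise disjoint.}
\end{equation}

\subsection{Four observations}

Define
\[
\Delta(F,G)=\P\big([X_1,X_2]\cap[Y_1,Y_2]=\emptyset\big)-\P\big([X_1,Y_1]\cap[X_2,Y_2]=\emptyset\big),
\]
which is symmetric in $F$ and $G$. The next result extends \eqref{lehmann} to trees.

\begin{prp}\label{prp:four}
If $(F,G)$ is tie-free, then
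\[
\Delta(F,G)=\tfrac32\,\E\sum_D\big(F(D)-G(D)\big)^2,
\]
where $D$ ranges over the components of $T\setminus[Y_1,Y_2]$. This vanishes only if $F=G$.
\end{prp}

\begin{proof}
The first probability in $\Delta$ is $q:=\E\sum_DF(D)^2$. By \eqref{disjoint} the second is $(1-q)/2$, so $\Delta=\frac32(q-\frac13)$. Next, $\E\sum_DF(D)G(D)$ is the probability that $X_1$ is matched with $Y_3$ among the points $X_1,Y_1,Y_2,Y_3$, where $Y_3\sim G$ is independent of the others. This is $1/3$ by exchangeability of the $Y$'s. Likewise $\E\sum_DG(D)^2=1/3$. Expanding the square gives the identity.

Suppose that $\Delta=0$. We show that $F(B)\le G(B)$ for any branch $B$ at any point $v$. We may assume that $G(B)<1$. For $y,y'\notin B$, let $D(y,y')$ be the component of $T\setminus[y,y']$ that contains $B$. Given $y_1,\dots,y_N\notin B$, the point of their convex hull closest to $v$ lies on some arc $[y_i,y_j]$ with $i\ne j$, and then $D(y_i,y_j)$ contains none of the $N$ points. Fix $\eps>0$. If we had $G(D(y,y')\setminus B)\ge\eps$ for $G\otimes G$-almost all $y,y'\notin B$, then sampling the $N$ points from $G(\cdot\mid B^c)$ would give $1\le\binom N2(1-\eps)^{N-2}$, which is false for large $N$. Hence some $D=D(y,y')$ satisfies both $G(D\setminus B)<\eps$ and $F(D)=G(D)$, and so
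\[
F(B)\le F(D)=G(D)<G(B)+\eps.
\]
This proves the claim and, by symmetry, $F$ and $G$ agree on all branches.

Finally, the branches that avoid a fixed point of $T$ are pairwise nested or disjoint, so together with $\emptyset$ they form a $\pi$-system. Countably many of them separate the points of $T$: take those based at the midpoints of pairs from a countable dense set. Since $T$ is Polish, they generate the Borel sets. Thus $F=G$.
\end{proof}

\subsection{Any number of observations}

\begin{prp}\label{prp:free}
Theorem~\ref{thm:tree} holds when $(F,G)$ is tie-free.
\end{prp}

\begin{proof}
Let $k,k+2\in\cK$. Fix a matching, with $k$ crossmatches, of the $t-4$ observations other than $X_1,X_2,Y_1,Y_2$. Completed by the pairs $X_1X_2$ and $Y_1Y_2$, it has probability $\pi_k$. Completed by $X_1Y_1$ and $X_2Y_2$, it has probability $\pi_{k+2}$.

Condition on those $t-4$ observations. Let $E$ be the event that their arcs are pairwise disjoint, and let $R$ be the union of these arcs. By \eqref{disjoint}, a completion equals $M$ exactly when $E$ holds, each new arc lies in a component of $T\setminus R$, and the two new arcs are disjoint. The last condition is automatic when the components are different. An ordered pair of distinct components $C,C'$ therefore contributes $F(C)^2G(C')^2$ to the probability of the first completion, and $F(C)G(C)F(C')G(C')$ to that of the second. Symmetrizing, and adding the terms with $C=C'$, we get $\pi_k-\pi_{k+2}=\E[\mathbb{I}_E\,\Gamma]$, where
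\begin{equation}\label{gamma}
\Gamma=\frac12\sum_{C\ne C'}\big(F(C)G(C')-F(C')G(C)\big)^2+\sum_{C}F(C)^2G(C)^2\,\Delta\big(F(\cdot\mid C),G(\cdot\mid C)\big).
\end{equation}
The last sum is restricted to $F(C)G(C)>0$. The conditional distributions are tie-free, so $\Gamma\ge0$ by Proposition~\ref{prp:four}. Hence $\pi_k\ge\pi_{k+2}$.

For strictness, take $k=k_0$ and $\eps\in(0,1)$. We claim that, with positive probability, $E$ holds and $(F+G)(R)<\eps$. If $k_0=1$, assign to the one mixed pair an arc $[x,y]$ with $x\in\supp F$, $y\in\supp G$ and $(F+G)([x,y])=0$. To find one, take any arc joining the two supports and, on it, a closest pair of points from the two supports. Assign to each $XX$ pair a point of $\supp F$ and to each $YY$ pair a point of $\supp G$, all distinct and off that arc. This is possible because there are no atoms. We now have finitely many disjoint, compact, convex null sets. For small $r$, their $r$-neighborhoods are disjoint and convex, with total $(F+G)$-mass less than $\eps$. With positive probability every pair falls in its own neighborhood, which proves the claim.

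If $\pi_{k_0}=\pi_{k_0+2}$, some such configuration has $\Gamma=0$. By the first sum in \eqref{gamma}, every vector $(F(C),G(C))$ is then a multiple of $(F(R^c),G(R^c))$, whose coordinates are positive. By the second sum and Proposition~\ref{prp:four}, $F(\cdot\mid C)=G(\cdot\mid C)$ whenever that multiple is nonzero. So $F(\cdot\mid R^c)=G(\cdot\mid R^c)$, and $F$ and $G$ are within $\eps$ in total variation. As $\eps$ is arbitrary, $F=G$.
\end{proof}

\subsection{Ties}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We realize the uniform choice among optimal matchings by passing to a larger, random tree. Let $v_1,v_2,\dots$ list the atoms of $F+G$ and the points with at least three branches. For each $j$ and each branch $B$ at $v_j$, draw an independent $U_{j,B}$, uniform on $[0,1]$. For $(z,\xi)\in T\times[0,1]$, set
\[
h_j(z,\xi)=\begin{cases}\xi&\text{if }z=v_j,\\U_{j,B}&\text{if $z$ lies in the branch $B$ at $v_j$,}\end{cases}
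\qquad
\Phi(z,\xi)=\big(z,(2^{-j}h_j(z,\xi))_j\big).
\]
Given $U=(U_{j,B})$, the map $\Phi$ is Borel into the separable space $T\times\ell^1$. Let $\rho'$ be the sum of the two metrics, restricted to the image of $\Phi$. We replace each $Z_i$ by $\Phi(Z_i,\xi_i)$, where the $\xi_i$ are independent and uniform on $[0,1]$. Given $U$, this yields samples from two distributions $F'$ and $G'$, whose first marginals are $F$ and $G$.

Consider four points of the image, and suppose first that their projections on $T$ are not tied, say $[z_1,z_2]\cap[z_3,z_4]=\emptyset$. Each $v_j$ misses one of these arcs, so $h_j$ takes equal values at the two ends of that arc. The coordinate $h_j$ thus adds the same amount to the lengths of the matchings $13|24$ and $14|23$, and at most that amount to $12|34$. So $12|34$ remains the unique optimum, and the other two remain equal in length.

Suppose next that the projections are tied, with center $v$. If $v_j\ne v$, at least three of them lie in the same branch at $v_j$, and $h_j$ adds the same amount to all three matchings. If $v_j=v$, the three matchings therefore compare as they do for the four values of $h_j$ on the real line.

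In all cases the two longest matchings are equal, so $\rho'$ is a tree metric. Independent observations coincide only at atoms, almost surely, so the center of four tied observations is some $v_j$, and their values of $h_j$ are then almost surely distinct. Hence $(F',G')$ is tie-free for almost every $U$, and Proposition~\ref{prp:free} applies to the $\rho'$-optimal matching $M'$.

It remains to see that, given $Z_1,\dots,Z_t$, the matching $M'$ is uniform among the $\rho$-optimal matchings. Any two of its pairs are optimal for their four points under $\rho'$, and so under $\rho$ by the above. By Proposition~\ref{prp:slots}, $M'$ is $\rho$-optimal. A vertex with four or more slots is almost surely some $v_j$, and the tied case shows that $M'$ pairs its slots consecutively in the order of their values of $h_j$. These values are IID over all slots of all such vertices. The pairings are therefore independent and uniform, which is what we needed by Proposition~\ref{prp:slots}. Averaging over $U$ finishes the proof.
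\end{proof}

\section{Bias for other matchings}\label{sec:bias}

In a tree, avoiding the arcs of the other pairs is a transitive relation between points, and this is what produces the squares in \eqref{gamma}. We now show that a failure of transitivity produces bias. Given a matching rule, let $K_H(\mu,\nu)$ be the probability that $\{1,2\}\in M$ when $Z_1\sim\mu$, $Z_2\sim\nu$ and $Z_3,\dots,Z_t\sim H$, independently. This extends to a symmetric bilinear form on signed measures.

\begin{prp}\label{prp:chain}
For any matching rule, suppose that there are distributions $H,\mu_0,\dots,\mu_r$ such that
\begin{equation}\label{chain}
K_H(\mu_i,\mu_j)=1\ \text{ whenever }|i-j|\le1,\qquad\text{and}\qquad K_H(\mu_0,\mu_r)<1.
\end{equation}
Then the crossmatch test is biased at all levels, against a pair of mixtures of $H,\mu_0,\dots,\mu_r$.
\end{prp}

\begin{proof}
Let $\tau_i=\mu_i-\mu_{i-1}$. Then $K_H(\tau_i,\tau_i)=0$ for each $i$, whereas
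\[
\sum_{i,j}K_H(\tau_i,\tau_j)=2-2K_H(\mu_0,\mu_r)>0.
\]
So $K_H(\tau_i,\tau_j)>0$ for some $i\ne j$. Put $\mu=\frac12(\mu_i+\mu_{j-1})$, $\nu=\frac12(\mu_{i-1}+\mu_j)$ and $\tau=\mu-\nu=\frac12(\tau_i-\tau_j)$, so that $K_H(\tau,\tau)<0$. We take
\[
G=(1-\eps)H+\eps\nu,\qquad F=(1-\eps)H+\eps\mu=G+\eps\tau,
\]
and compute the power by expanding $(G+\eps\tau)^{\otimes m}\otimes G^{\otimes n}$.

The term with no factor $\tau$ contributes $\alpha$. The permutations of $\{2,\dots,t\}$ act transitively on matchings, so $M$ is uniform whenever $Z_2,\dots,Z_t$ are IID, whatever the law of $Z_1$. The terms with one factor $\tau$ therefore vanish. The permutations of $\{3,\dots,t\}$ have two orbits, namely the matchings that contain $\{1,2\}$ and those that do not. Let $b_1$ and $b_0$ be the respective averages of $\phi_\alpha(A)$. When $Z_1\sim\mu'$, $Z_2\sim\nu'$ and the rest are IID from $G$, the test rejects with probability $b_0+(b_1-b_0)K_G(\mu',\nu')$. Since $K_G=K_H+O(\eps)$, we arrive at
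\[
\beta_\alpha(F,G)=\alpha+\binom m2(b_1-b_0)K_H(\tau,\tau)\,\eps^2+O(\eps^3).
\]
The number of $XX$ pairs is $(m-A)/2$, so by symmetry and \eqref{cov},
\[
\binom m2\Cov_0\big(\phi_\alpha(A),\IND{\{1,2\}\in M}\big)=\Cov_0\big(\phi_\alpha(A),(m-A)/2\big)>0.
\]
This means that $b_1>b_0$, and so $\beta_\alpha(F,G)<\alpha$ for small $\eps>0$. One $\eps$ serves for the finitely many levels that need no randomization. The other levels follow because $\beta_\alpha$ interpolates linearly between these and the endpoints $0$ and $1$.
\end{proof}

\subsection{Optimal matchings}

Let $c\ge0$ be a continuous symmetric cost that vanishes exactly on the diagonal. Fix $a\ne b$ in $\Omega$. We say that $x$ and $y$ are {\em linked} if
\begin{equation}\label{linked}
c(x,y)+c(z,z')<c(x,z)+c(y,z')\quad\text{for all }z,z'\in\{a,b\}.
\end{equation}
A {\em chain} is a sequence $x_0,\dots,x_r$ such that $x_i$ and $x_j$ are linked whenever $|i-j|\le1$. Being linked is an open and symmetric relation, and every point of
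\[
W_{a,b}=\{x:c(a,x)+c(x,b)>c(a,b)\}
\]
is linked to itself. It follows that any two points of a connected subset of $W_{a,b}$ are joined by a chain.

\begin{prp}\label{prp:detour}
Suppose that there are chains starting arbitrarily close to $a$ and ending arbitrarily close to $b$, as is the case when a connected subset of $W_{a,b}$ has both $a$ and $b$ in its closure. Then the crossmatch test with cost $c$ is biased at all levels. If $\Omega=\bbR^d$, the alternative can be taken to have smooth, compactly supported densities.
\end{prp}

\begin{proof}
Since $c(a,b)>0$, there is a chain with
\begin{equation}\label{ends}
c(x_0,a)+c(x_r,b)<c(x_0,x_r)+c(a,b).
\end{equation}
We check \eqref{chain} for $H=\frac12(\delta_a+\delta_b)$ and $\mu_i=\delta_{x_i}$. Suppose that $Z_1$ and $Z_2$ are linked. A matching that gives them other partners is improved, by \eqref{linked}, if we pair them together and their partners together. This is the first condition. Now let $Z_1=x_0$ and $Z_2=x_r$. With positive probability, $Z_3=a$ and $Z_4=\dots=Z_t=b$. A matching that contains $\{1,2\}$ then contains some $\{3,j\}$ with $Z_j=b$, and by \eqref{ends} it is improved by using $\{1,3\}$ and $\{2,j\}$ instead. This is the second condition.

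We used only finitely many strict inequalities. In $\bbR^d$, the argument therefore still applies when each point mass is replaced by a smooth density on a small ball.
\end{proof}

\begin{thm}\label{thm:geodesic}
Let $(\Omega,\rho)$ be a separable geodesic space. If it is a real tree, the crossmatch test is strictly unbiased. Otherwise, the test is biased at all levels.
\end{thm}

\begin{proof}
The first part is in Corollary~\ref{cor:tree}. If $\Omega$ is not a real tree, two of its points are joined both by a geodesic $\sigma$ and by a different arc $\gamma$. No proper connected subset of $\gamma$ contains both endpoints, so there is a point $w\in\sigma\setminus\gamma$. Take $s>0$ with $3s<\rho(w,\gamma)$, and let $a,b\in\sigma$ be at distance $s$ from $w$ on either side. A point outside $W_{a,b}$ is within $2s$ of $a$, and so within $3s$ of $w$. Hence $W_{a,b}$ contains $\gamma$. It also contains the two parts of $\sigma$ that lie strictly beyond $a$ and $b$. The union of these three sets is connected and has $a$ and $b$ in its closure, so Proposition~\ref{prp:detour} applies.
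\end{proof}

The test is thus biased on the circle, on spheres, on any network with a cycle, and in every separable normed space of dimension at least two. We turn to costs of the form considered by \citet{acp}.

\begin{thm}\label{thm:cost}
On $\bbR^d$, let $c(x,y)=\lambda(\|x-y\|)$, where $\lambda$ is continuous and non-decreasing, with $\lambda(0)=0<\lambda(u)$ for $u>0$. If $d=1$ and
\begin{equation}\label{super}
\lambda(u+w)\ge\lambda(u)+\lambda(w)\quad\text{for all }u,w>0,
\end{equation}
then the crossmatch test is strictly unbiased over distributions with densities. In every other case it is biased at all levels, against a pair of smooth, compactly supported densities.
\end{thm}

\begin{proof}
Let $d=1$ and assume \eqref{super}, so that $\lambda$ is strictly increasing. For four points with successive gaps $u,v,w>0$, the consecutive matching costs $\lambda(u)+\lambda(w)$. This is less than both $\lambda(u+v)+\lambda(v+w)$ and $\lambda(v)+\lambda(u+v+w)$. The optimal matching of distinct points therefore has disjoint arcs. It coincides with the one for $c=\rho$, and Corollary~\ref{cor:tree} applies.

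For any $d$ and $\lambda$, the set $W_{a,b}$ contains
\[
W=\big\{x:\|x-a\|\vee\|x-b\|>\|a-b\|\big\},
\]
which has $a$ and $b$ in its closure. If $d\ge2$, then $W$ is connected, being the complement of a compact convex set, and Proposition~\ref{prp:detour} applies.

There remains the case where $d=1$ and $\lambda(u+w)<\lambda(u)+\lambda(w)$ for some $u,w>0$. Take $a=-s$ and $b=s$, with $0<s<u\wedge w$. For small $s$, the points $-u$ and $w$ are linked, by continuity. They lie in the two components of $W=(-\infty,a)\cup(b,\infty)$. Any two points of $W$ are thus joined by a chain, and Proposition~\ref{prp:detour} applies again.
\end{proof}

\begin{rem}
The cost $\|x-y\|^\gamma$ gives an unbiased test exactly when $d=1$ and $\gamma\ge1$. \citet{acp} assume that $\lambda(u)\asymp u^\gamma$ near $0$ with $0<\gamma<d$. When $d=1$ this contradicts \eqref{super}, which implies $\lambda(1/N)\le\lambda(1)/N$. So every continuous cost covered by their consistency result gives a biased test.
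\end{rem}

\subsection{Greedy matching}

The greedy rule repeatedly pairs the two closest points that are still unmatched, breaking ties uniformly at random.

\begin{cor}
For every $d\ge1$, the crossmatch test based on greedy matching in $\bbR^d$ is biased at all levels, against a pair of smooth, compactly supported densities.
\end{cor}

\begin{proof}
Let $\|a-b\|=1$ and $x_i=a+\frac{2+i}8(b-a)$ for $i=0,\dots,4$. Define $H$ and $\mu_i$ as in Proposition~\ref{prp:detour}, smoothed over balls of radius $1/100$. The greedy rule always pairs two points that are each other's unique nearest neighbor. This is the case of $Z_1\sim\mu_i$ and $Z_2\sim\mu_j$ when $|i-j|\le1$. It is the case of $Z_1$ and $Z_3$ when $Z_1\sim\mu_0$, $Z_2\sim\mu_4$, $Z_3$ is near $a$ and the rest are near $b$. Hence \eqref{chain} holds.
\end{proof}

\section{Vanishing power against (moving) alternatives}\label{sec:power}

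The argument of Section~\ref{sec:bias} is perturbative, and does not say how far below the level the power can be. We now show that it can be nearly zero. The alternative has to change with $t$, since the test is consistent. We make no attempt to optimize the constants.

\begin{thm}\label{thm:power}
Use the Euclidean distance on $\bbR^d$, $d\ge2$, and let $m/t\to p\in(0,1)$. There are $\eps,\delta>0$, depending only on $p$, and distributions $F_t,G_t$ with smooth, compactly supported densities and at total variation distance $\eps$, under which
\[
\P\big(A\ge mn/t+\delta t\big)\ge1-e^{-\delta t}\quad\text{for all large }t.
\]
In particular, for every fixed $\alpha\in(0,1)$, we have $\beta_\alpha(F_t,G_t)\le e^{-\delta t}$ for all large $t$.
\end{thm}

\begin{proof}
Under the null, $A$ has mean $mn/(t-1)$ and variance $O(t)$ \citep{rosenbaum}, so the second claim follows from the first. For the first, we use $t$ distant copies of a non-transitive configuration.

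{\em The alternative.} Let $e$ be the second coordinate vector. Choose $w_1,\dots,w_t$ in the plane of the first two coordinates so that no three are collinear, every subset of even size has a unique optimal matching, and $|\langle w_j-w_k,e\rangle|\le\|w_j-w_k\|/100$ for all $j,k$. Almost every small perturbation of the points $(j,0)$ will do. Indeed, the difference in length between two matchings is a nonzero analytic function on the connected set of planar configurations of distinct points.

For a small $s>0$, depending on $t$, let $H_{j,u}$ have a smooth density supported in the ball of radius $s^2$ around $w_j+sue$. A point from $H_{j,u}$ is said to be in cluster $j$, at height $u$. Define
\[
F^j=(1-\eps)H_{j,0}+\tfrac\eps2(H_{j,2}+H_{j,5}),\qquad G^j=(1-\eps)H_{j,0}+\eps H_{j,3},
\]
and let $F_t$ and $G_t$ be their averages over $j$. Then $F^j-G^j=\eps\tau_j$, where $\tau_j=\frac12(H_{j,2}+H_{j,5})-H_{j,3}$.

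{\em Blocks.} Suppose for a moment that each of the $t$ observations is moved to the center $w_j$ of its cluster. By the strict triangle inequality, no optimal matching pairs two points of one cluster with points outside it. Thus clusters of even size are matched internally, and each cluster of odd size has one outgoing pair. The outgoing pairs follow the unique optimal matching of the centers of the odd clusters. There are finitely many ways to allocate and match the observations, so for small $s$ the same description holds at the true positions.

Call a {\em block} either an even cluster or two odd clusters joined in this way. The blocks depend only on the cluster sizes, and $M$ consists of an optimal matching of each block, chosen independently.

Now take two points in a block, at heights $u,u'\in\{2,3,5\}$, and suppose that all its other points are at height $0$. We compare lengths up to errors $O(s^2)$, with $t$ fixed. If the block has two clusters, with centers at distance $l$, the one pair joining them has length within $s/20$ of $l$. There are three cases.
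\begin{itemize}
\item The block is one even cluster. The best total length is $s|u-u'|$ if the two points are paired, and at least $s(u+u')$ otherwise. So they are paired.
\item The points are in different clusters. The best total is at most $l+s/20$ if they are paired, and at least $l-s/20+2s$ otherwise. So they are paired.
\item The points are in the same odd cluster. The best total is $l+s|u-u'|$ if they are paired, and within $s/20$ of $l+s(u\wedge u')$ otherwise. So they are paired unless $\{u,u'\}=\{2,5\}$, in which case they are not.
\end{itemize}
Fix $s$ small enough for all these conclusions to hold. Integrate the indicator that the two points are paired, each point against the signed measure $\tau_j$ of its cluster. The result is
\begin{equation}\label{cases}
0\ \text{ in the first two cases},\qquad-\tfrac12\ \text{ in the third}.
\end{equation}

{\em Concentration.} Let the cluster sizes $N_1,\dots,N_t$ be IID Poisson with mean $1$. Give each point an independent label $I_i$, Bernoulli with parameter $p_t=m/t$. A point of cluster $j$ is drawn from $F^j$ if its label is $1$, and from $G^j$ otherwise. We recover the two-sample model by conditioning on the event $E$ that there are $m$ ones and $n$ zeros. By Stirling's formula, $\P(E)\ge1/(4t)$. On $E$,
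\begin{equation}\label{AS}
A=\sum_{\{i,i'\}\in M}(I_i-I_{i'})^2=\frac{mn}t-2S,\qquad S:=\sum_{\{i,i'\}\in M}(I_i-p_t)(I_{i'}-p_t).
\end{equation}

For an integer $L\ge3$, put
\[
\eps=\frac1{320L^2},\qquad\theta=p_t(1-p_t)\eps,\qquad\kappa=\E\big[N_1\IND{N_1>L}\big].
\]
Since $\kappa$ decays faster than any power of $L$, we can fix $L$, depending only on $p$, so that $\kappa\le\theta^2/400$ for all large $t$. Note that $\P(N_1=3)>1/20$. By Chernoff's bound, outside an event of exponentially small probability, at least $t/20$ clusters have size $3$ and at most $2\kappa t$ points lie in clusters larger than $L$. Condition on any such sizes with $\sum_jN_j=t$.

Call a block heavy if it contains a cluster larger than $L$, and light otherwise. The heavy blocks hold at most $4\kappa t$ points. They therefore contribute at most $2\kappa t\le\theta^2t/200$ to $S$, and at least $t/30$ clusters of size $3$ lie in light blocks.

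For a point $Z_i$ of cluster $j$ and a bounded function $\psi$, we have $\E[(I_i-p_t)\psi(Z_i)]=\theta\int\psi\,{\rm d}\tau_j$. Hence, for $i\ne i'$ in the same light block, and in clusters $j,j'$,
\[
\E\big[(I_i-p_t)(I_{i'}-p_t)\IND{\{i,i'\}\in M}\big]=\theta^2\E[J],
\]
where $J$ is the probability that $i$ and $i'$ are paired given all the positions, integrated over $(Z_i,Z_{i'})$ against $\tau_j\otimes\tau_{j'}$. We always have $|J|\le2$. With probability at least $1-2L\eps$, the other points of the block are at height $0$, and then $J$ is given by \eqref{cases}. So $\E[J]$ is within $8L\eps$ of the value in \eqref{cases}. There are at most $Lt$ such pairs $\{i,i'\}$, and at least $t/10$ of them fall in the third case. The contribution $S'$ of the light blocks to $S$ thus satisfies
\[
\E S'\le\theta^2t\big(-\tfrac1{20}+8L^2\eps\big)=-\theta^2t/40.
\]
The light blocks contribute independently. Each contribution ranges over an interval no longer than the size of the block, and the squares of these sizes add up to at most $2Lt$. By Hoeffding's inequality, $S'\le\E S'+\theta^2t/100$ with probability at least $1-\exp(-\theta^4t/(10^4L))$, and in that case $S\le-\theta^2t/100$.

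We have shown that $\P(E\cap\{S>-\theta^2t/100\})$ is exponentially small. It remains so after division by $\P(E)$, and we conclude with \eqref{AS}.
\end{proof}

\section{Unbiasedness and consistency in any dimension}\label{sec:dyadic}

By Theorem~\ref{thm:cost}, changing the function $\lambda$ cannot repair the test when $d\ge2$. Changing the metric can. Map $\bbR^d$ onto $(0,1)^d$ by applying a fixed increasing homeomorphism to each coordinate. Halve the cube repeatedly, along each coordinate in turn, so that level $k$ partitions $\bbR^d$ into $2^k$ boxes. For $x\neq y$, let $\rho(x,y)=2^{-k}$, where $k$ is the first level that separates $x$ from $y$. This is a separable ultrametric with the usual Borel sets. We call its optimal matching the {\em dyadic matching}.

If two points $x,x'$ of a box were matched with points $z,z'$ outside it, we would have
\[
\rho(x,x')<\rho(x,z)\wedge\rho(x',z'),\qquad\rho(z,z')\le\rho(x,z)\vee\rho(x',z'),
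\]
and the matching could be improved. So at most one point of each box is matched outside it. For distinct observations this determines $M$: going from small boxes to large ones, pair the leftover points of the two halves of a box whenever both have one. This is a binary version of the auxiliary matching in the proof of Proposition~2 of \citet{acp}.

\begin{cor}
For every $d$, the crossmatch test based on the dyadic matching is strictly unbiased. If $F$ and $G$ are fixed, with densities $f$ and $g$, and $m/t\to p\in(0,1)$, then
\[
\frac At\to\int\frac{p(1-p)f(z)g(z)}{pf(z)+(1-p)g(z)}\,{\rm d}z\quad\text{almost surely},
\]
and $\beta_\alpha(F,G)\to1$ for every $\alpha$ when $F\ne G$.
\end{cor}

\begin{proof}
The first claim is in Corollary~\ref{cor:tree}. For the limit we use independent labels, as do \citet{henze}. Let the $Z_i$ be IID with density $pf+(1-p)g$, and call $Z_i$ an $X$ with probability $\eta_i=\eta(Z_i)$, where $\eta=pf/(pf+(1-p)g)$. Given the positions, $A$ is a sum of $t/2$ independent Bernoulli variables, with mean
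\[
\sum_i\eta_i(1-\eta_i)+\sum_{\{i,j\}\in M}(\eta_i-\eta_j)^2.
\]
Let $\bar\eta_k$ be the conditional expectation of $\eta$ given the level-$k$ box. At most $2^k$ pairs are split at that level, so the second sum is at most $2^k+\sum_i|\eta-\bar\eta_k|(Z_i)$. By martingale convergence, $\E|\eta-\bar\eta_k|(Z_1)\to0$ as $k\to\infty$. Hoeffding's inequality now shows that any fixed deviation of $A/t$ from $\E[\eta_1(1-\eta_1)]$, which is the stated integral, has exponentially small probability. This remains true after conditioning on there being exactly $m$ labels $X$, an event of probability $e^{-o(t)}$. The Borel--Cantelli lemma gives the convergence. The limit equals $p(1-p)-\operatorname{Var}(\eta_1)$, which is below its null value when $F\ne G$.
\end{proof}

The dyadic test thus has the same null distribution and the same limit as Rosenbaum's test. It gives up invariance under rigid motions, and in exchange its power exceeds its level against every alternative.

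\end{document}
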